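\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\wpriv}{w^{\mathrm{priv}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\title{Debiasing Private Coordinate Selection:\\ Near-Optimal Rates for Learning from Sparse Groups}
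\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to train a wide model privately is to select a few large coordinates of each gradient and update only those. Selection is biased, and when the privacy budget is divided evenly among $T$ steps, the bias grows like $\sqrt T$. This is why the guarantee of Zhang, Mironov and Hejazinia, for $n$ examples that form $m$ groups with $s$-sparse gradient sums, stops at $1/\sqrt n$ even for a single group.

We give a selection rule whose bias over an entire training run is comparable to the error of one private gradient release. It reports the signs of the coordinates that fall in a window at a random scale. For convex Lipschitz losses, gradient descent with this rule has excess empirical risk
\[
\widetilde O\left(\min\left\{\frac{\sqrt{ms}}{n\eps},\ \frac{s^{1/4}}{\sqrt{n\eps}}\right\}\right),
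\]
and in high dimension this is optimal up to logarithms for every $m$ and $s$. Individual gradients may be dense, the support may move with the parameters, and the losses need not be smooth. The algorithm is not told $m$, $s$ or the groups. We also obtain stationarity guarantees for non-smooth non-convex losses, and show that under pure differential privacy the $1/\sqrt n$ floor cannot be removed in general.
\end{abstract}

\section{Introduction}

Language models and recommender systems have many parameters, few of which matter in any one update. Training them with differential privacy (DP)~\cite{DMNS06} usually means adding noise to all $p$ parameters at every step~\cite{BST14,ACG16}, at a cost in accuracy proportional to $\sqrt p$. We study how much of this cost sparsity can remove, in the framework of empirical risk minimization.

\paragraph{ERM with sparse groups:} For a dataset $D=(d_1,\dots,d_n)$ and a convex set $W\subseteq\RR^p$, the task is to minimize $L(w;D)=\frac1n\sum_j\ell(w;d_j)$ over $W$. Zhang, Mironov and Hejazinia~\cite{ZMH21} model sparsity by supposing that $D$ has a partition into groups $D_1,\dots,D_m$ of equal size with
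\begin{equation}\label{eq:groups}
\Big\lVert\sum_{d\in D_a}\nabla\ell(w;d)\Big\rVert_0\le s\qquad\text{for all }a\in[m]\text{ and }w\in W.
\end{equation}
The condition constrains only sums, and their supports may depend on both $w$ and the data. It may be used in the utility analysis, but privacy must hold without it.

\medskip
Their algorithm passes each gradient through the sparse vector technique. For smooth convex losses its excess risk scales as $m/n+1/\sqrt n$, with logarithmic dependence on $p$. Ghazi et al.~\cite{GGKKM24} later assumed instead that every individual gradient is $s$-sparse, which is the case $m=n$, and found the optimal rate there to be $\widetilde\Theta(s^{1/4}/\sqrt{n\eps})$. Neither bound goes below $1/\sqrt n$, however few groups there are. Yet if the $ms$ active coordinates were revealed for free at every step, noisy gradient descent would reach $\widetilde O(\sqrt{ms}/(n\eps))$.

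The gap comes from bias. A step with budget $\eps/\sqrt T$ cannot distinguish a coordinate of size $\sqrt T/(n\eps)$ from the many zero coordinates, so it drops it. This error does not average out, and balancing it against the optimization error $1/\sqrt T$ leaves $1/\sqrt{n\eps}$.

We therefore ask: \textbf{must the bias of private selection grow with the length of training, or can a secret, moving support be followed at almost no cost?}

It can be followed at almost no cost. Our results are the following.
\begin{enumerate}
\item We construct a private selection rule that is exactly unbiased on every coordinate larger than $5\theta$, where $\theta=\widetilde O(G/(n\eps))$, $G$ bounds the individual gradients, and $\eps$ is the budget of the \emph{whole} run. It supports $G^2/\theta^2$ adaptive steps (Section~\ref{sec:rule}).

\item For convex losses on any convex set of diameter $R$, gradient descent with this rule satisfies, on every dataset,
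\[
\E L(\wpriv;D)-\min_W L(\cdot\,;D)\le 36R\,\sup_{w\in W}\Big(\theta^2+\sum_{i=1}^p\min\{\nabla_iL(w;D)^2,\theta^2\}\Big)^{1/2}.
\]
The quantity in the supremum is the usual error bound for releasing a \emph{single} gradient by adding noise and thresholding. Under~\eqref{eq:groups} we get the rate in the abstract, so $m/n+1/\sqrt n$ improves to $\sqrt m/n$ (Sections~\ref{sec:convex} and~\ref{sec:groups}).

\item For non-convex Lipschitz losses, the same rule finds Goldstein stationary points with logarithmic dependence on $p$. For smooth losses and fixed $m$, the gradient norm improves from $n^{-1/4}$ in~\cite{ZMH21} to $n^{-1/2}$ (Section~\ref{sec:nonconvex}).

\item The convex rate is optimal up to logarithms for every $m$ and $s$. We also show that an even division of the budget forces either a large bias or a large variance, and that pure DP forces an excess risk of $\Omega(1/\sqrt{n\eps})$ already for $m=s=1$ (Section~\ref{sec:lower}).
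\end{enumerate}

\section{Related work}

\subsection{DP ERM with sparse gradients}
The closest work is~\cite{GGKKM24}, which also identifies bias as the obstacle. Following Blanchet and Glynn~\cite{BG15}, it reduces bias with random batch sizes and a telescoping estimator. We take from it the idea of letting the privacy cost of a step be random, as well as the block layout of our lower bound. Its upper bounds use sparsity only through the $\ell_1$ norm of the gradients, and its own lower bound shows that this information cannot give a rate below $1/\sqrt{n\eps}$. Its algorithms also need to know $s$, and it asks whether this can be avoided. For convex ERM under approximate DP, Corollary~\ref{cor:groups} shows that it can.

\subsection{DP ERM in high dimension}
Without further structure the optimal convex rate is $\widetilde\Theta(\sqrt p/(n\eps))$~\cite{BST14}. For unconstrained problems whose gradients lie in or near one fixed subspace, $p$ can be replaced by the dimension of that subspace~\cite{SSTT21,LLH22}. This covers~\eqref{eq:groups} when there are no constraints and the support never moves. In general, gradients satisfying~\eqref{eq:groups} span all of $\RR^p$. Greedy coordinate descent~\cite{MBST23} depends logarithmically on $p$ for smooth problems that are well behaved in the $\ell_1$ geometry. For non-smooth non-convex losses we use the online-to-non-convex conversion of~\cite{CMO23}. Private versions of it, such as~\cite{KLT24}, depend polynomially on $p$.

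\subsection{DP selection and bias}
Private selection of gradient coordinates appears in~\cite{SS15,ZMH21,GHK23}, and recently in~\cite{ZX26}, which fixes a support after a warm-up phase. Obstacles to unbiased private estimation are studied in~\cite{KMR23,NT24}. Without privacy, gradients can be sparsified without bias by importance sampling~\cite{WWLZ18}. Our rule is a private form of importance sampling. Its accounting charges only for coordinates near the current window, in the spirit of the between-thresholds mechanism~\cite{BSU17}. The quantity $\sum_i\min\{x_i^2,\theta^2\}$ is the ideal risk of Donoho and Johnstone~\cite{DJ94}.

\section{Preliminaries}

\subsection{Privacy preliminaries}
Two datasets of size $n$ are neighbors if one is obtained from the other by replacing an example.

\begin{definition}[\cite{DMNS06,BS16}]
An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr(\cA(D)\in S)\le e^\eps\Pr(\cA(D')\in S)+\delta$ for all neighbors $D,D'$ and events $S$. The case $\delta=0$ is pure DP. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between $\cA(D)$ and $\cA(D')$ is at most $\alpha\rho$.
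\end{definition}

\begin{lemma}[\cite{BS16}]\label{lem:zcdp}
\leavevmode
\begin{enumerate}
\item If $P=N(y,\sigma^2I)$ and $P'=N(y',\sigma^2I)$, then $\E_P(dP/dP')^\alpha=e^{\alpha(\alpha+1)c}$ for $\alpha>0$, where $c=\norm{y-y'}^2/(2\sigma^2)$.
\item The parameters of zCDP add under adaptive composition.
\item If $\cA$ is $\rho$-zCDP and $D,D'$ differ in at most $b$ examples, then $\KL(\cA(D)\,\|\,\cA(D'))\le b^2\rho$.
\end{enumerate}
\end{lemma}

We also use the Donsker--Varadhan inequality $\E_Pf\le\KL(P\|Q)+\ln\E_Qe^f$.

\subsection{ERM preliminaries}
Unmarked norms are Euclidean, $\Pi_W$ is the projection onto $W$, and $\widetilde O$ hides logarithms of $p$, $n$ and $1/\delta$. For convex losses, $\nabla\ell(w;d)$ is a fixed measurable choice of subgradient. For non-convex Lipschitz losses it is a measurable map that equals the gradient wherever the gradient exists. Throughout we assume
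\[
\norm{\nabla\ell(w;d)}\le G\quad\text{for all $w$ and $d$},
\]
and we put $\nabla L(w;D)=\frac1n\sum_j\nabla\ell(w;d_j)$. This vector has norm at most $G$, and it changes by at most $2G/n$ between neighbors. We omit $D$ when it is clear.

\section{Removing the selection bias in DP ERM}

Section~\ref{sec:rule} presents the selection rule and its privacy analysis. Section~\ref{sec:convex} applies it to convex ERM, and Section~\ref{sec:groups} specializes the result to~\eqref{eq:groups}.

\subsection{Selection at a random scale}\label{sec:rule}

The rule has two privacy parameters, $\rho$ and $r$, which we set in one of two ways:
\begin{align}
&\text{for $\rho$-zCDP with $\rho\le1$:} && r=en^2;\label{eq:parz}\\
&\text{for $(\eps,\delta)$-DP with $\eps\le1$, $0<\delta\le\tfrac12$:} && \rho=\frac{\eps^2}{36\ln(2/\delta)},\quad r=e\ln(2/\delta).\label{eq:para}
\end{align}
The remaining parameters are
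\[
\Lambda=\ln\big(100\,p\ln(en)\big),\qquad \sigma^2=\frac1{2\Lambda},\qquad T=\Big\lfloor\frac{n^2\rho}{8\Lambda\ln r}\Big\rfloor,\qquad\theta=\frac G{\sqrt T}.
\]
We assume $T\ge1$, since otherwise the rates we claim hold for any output. Then $T\le n^2$ and
\begin{equation}\label{eq:theta}
\theta\le\frac{4G\sqrt{\Lambda\ln r}}{n\sqrt\rho}.
\end{equation}
Let $\clip(u)=\min\{5,\max\{1,u\}\}$. For a standard normal $Z$, define
\[
\phi(u)=\Pr\big(\clip(u)+\sigma Z\in[2,4]\big),\qquad \psi(u)=\phi(u)-\phi(1),\qquad \gamma=\int_1^5\frac{\psi(u)}{u^2}\,du .
\]

\begin{algorithm}[H]
\KwIn{vector $x\in\RR^p$ with $\norm x\le G$, number $U\in[0,1]$}
Set the scale $\tau=G\sqrt U$. If $\tau<\theta$, return $0$

For each $i\in[p]$ and each sign, let $Y_i^{\pm}=\clip(\pm x_i/\tau)+N(0,\sigma^2)$, with independent noise

Let $\hat x_i=\dfrac{G^2}{2\gamma\tau}\Big(\ind{2\le Y_i^+\le4}-\ind{2\le Y_i^-\le4}\Big)$

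\KwOut{$\hat x$}
\caption{$\mathit{Window}(x,U)$}\label{alg:window}
\end{algorithm}

\medskip
The idea is as follows. When $U$ is uniform, a coordinate $x_i$ is near the window with probability of order $x_i^2/G^2$. When that happens, it is reported with magnitude of order $G^2/|x_i|$, at a zCDP cost of order $\Lambda G^2/(nx_i)^2$. Its mean is thus of order $x_i$, while its second moment and its expected privacy cost do not depend on $x_i$. Because the noise scales with the window, the mean turns out to be exactly $x_i$. Write
\[
\err(x)=\Big(\theta^2+\sum_{i=1}^p\min\{x_i^2,\theta^2\}\Big)^{1/2}.
\]

\begin{lemma}[Bias and variance]\label{lem:moments}
Let $U$ be uniform on $[0,1]$ and $\hat x=\mathit{Window}(x,U)$. Then $\E\hat x_i$ lies between $0$ and $x_i$, and it equals $x_i$ whenever $|x_i|\ge5\theta$. Moreover,
\[
\norm{\E\hat x-x}\le5\err(x),\qquad \E\norm{\hat x}^2\le81\,T\err(x)^2,\qquad \E\norm{\hat x}_0\le2 .
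\]
\end{lemma}

\begin{proof}
The function $u\mapsto\Pr(u+\sigma Z\in[2,4])$ is symmetric about $3$ and decreases in $|u-3|$. Hence $0\le\psi\le1$, and $\psi$ vanishes outside $(1,5)$. The Gaussian tail bound gives
\begin{equation}\label{eq:phi0}
\phi(1)\le\Pr(\sigma Z\ge1)\le\tfrac12e^{-\Lambda}=\frac1{200\,p\ln(en)} .
\end{equation}
On $[2,4]$ we have $\phi\ge\phi(2)\ge\frac12-\frac1{200}$, so $\psi\ge0.49$ there. Therefore $\gamma\ge0.49/4>1/9$.

By symmetry suppose $x_i\ge0$. Given $\tau\ge\theta$, the two indicators have means $\phi(x_i/\tau)$ and $\phi(1)$. In particular $\E\hat x_i=0$ if $x_i=0$. The density of $\tau$ is $2\tau/G^2$ on $[0,G]$, so for $x_i>0$ the substitution $u=x_i/\tau$ gives
\[
\E\hat x_i=\frac1\gamma\int_\theta^G\psi(x_i/\tau)\,d\tau=\frac{x_i}\gamma\int_{x_i/G}^{x_i/\theta}\frac{\psi(u)}{u^2}\,du .
\]
This lies in $[0,x_i]$. As $x_i/G\le1$, it equals $x_i$ when $x_i\ge5\theta$. Thus $|\E\hat x_i-x_i|\le5\min\{|x_i|,\theta\}$, which proves the bias bound.

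Given $\tau\ge\theta$, the probability that $\hat x_i\neq0$ is at most $\psi(x_i/\tau)+2\phi(1)$. The first term vanishes unless $x_i/5<\tau<x_i$. Hence
\[
\E\hat x_i^2\le\frac{G^2}{2\gamma^2}\int_\theta^G\big(\psi(x_i/\tau)+2\phi(1)\big)\frac{d\tau}\tau
\le\frac{G^2}{2\gamma^2}\Big(\ind{x_i>\theta}\ln5+\phi(1)\ln T\Big).
\]
We have $\ln5<2$, and $p\,\phi(1)\ln T\le1$ by~\eqref{eq:phi0}. Summing over $i$ and using $G^2=T\theta^2$,
\[
\E\norm{\hat x}^2\le81\,T\theta^2\big(1+|\{i:|x_i|>\theta\}|\big)\le81\,T\err(x)^2 .
\]
Finally, $\E\norm{\hat x}_0\le\sum_i\Pr(\tau<|x_i|)+2p\,\phi(1)\le\norm x^2/G^2+1\le2$.
\end{proof}

We turn to privacy. For two inputs $x,x'$, define the cost of a call by
\[
c(U)=\frac{\ind{\tau\ge\theta}}{2\sigma^2}\sum_{i,\pm}\big(\clip(\pm x_i/\tau)-\clip(\pm x_i'/\tau)\big)^2,\qquad\tau=G\sqrt U .
\]
This is the number $c$ of Lemma~\ref{lem:zcdp} for the Gaussian vector $Y$. Put $\rho_0=4\Lambda T/n^2$, and note that $2\rho_0\ln r\le\rho$.

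\begin{lemma}[Cost of a call]\label{lem:cost}
If $\norm{x-x'}\le2G/n$, then $c(U)\le\ind{TU\ge1}\,\rho_0/(TU)$ for every $U$. For uniform $U$, $\E\,c(U)\le(2\ln5)\rho_0/T$.
\end{lemma}

\begin{proof}
Let $I_i$ be the interval between $x_i$ and $x_i'$, and let $|\cdot|$ denote length. The two differences for coordinate $i$ have absolute values $|I_i\cap[\tau,5\tau]|/\tau$ and $|I_i\cap[-5\tau,-\tau]|/\tau$. Therefore
\[
c(U)\le\frac{\Lambda}{\tau^2}\sum_i|I_i|\int_{I_i}\ind{\tau\le|y|\le5\tau}\,dy .
\]
Since $\sum_i|I_i|^2\le4G^2/n^2$, this is at most $4\Lambda/(n^2U)=\rho_0/(TU)$. The condition $\tau\ge\theta$ is the same as $TU\ge1$. For the expectation, each $y\ne0$ satisfies
\[
\int_0^G\frac{\ind{\tau\le|y|\le5\tau}}{\tau^2}\cdot\frac{2\tau}{G^2}\,d\tau\le\frac{2\ln5}{G^2}.
\]
So $\E\,c(U)\le(2\ln5)\Lambda\sum_i|I_i|^2/G^2\le(2\ln5)\rho_0/T$.
\end{proof}

A call at one of the smallest scales can use a sizable part of the whole budget. We therefore draw all scales in advance and reject unlucky draws. Algorithm~\ref{alg:main} does this, and then serves an arbitrary optimizer that has no other access to the data.

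\medskip
\begin{algorithm}[H]
\KwIn{dataset $D$, parameters $(\rho,r)$, an optimizer}
Draw $U_1,\dots,U_T$ independently and uniformly from $[0,1]$. Redraw all of them until the event
$\cF=\Big\{\sum_{t=1}^T\frac{\ind{1\le TU_t\le r}}{TU_t}\le2\ln r\Big\}$ holds

\For{$t=1$ \KwTo $T$}{
The optimizer chooses a point $z_t$ from $\hat g_1,\dots,\hat g_{t-1}$ and its own coins

It receives $\hat g_t=\mathit{Window}(\nabla L(z_t;D),U_t)$
}
\KwOut{the optimizer's output $\wpriv$}
\caption{Private optimization with selection at random scales}\label{alg:main}
\end{algorithm}

\medskip
We call the process without redrawing the \emph{free run}. In the free run, the sum that defines $\cF$ has mean at most $\int_{1/T}^{r/T}du/u=\ln r$, so $\Pr(\cF)\ge\frac12$ by Markov's inequality. Algorithm~\ref{alg:main} is the free run conditioned on $\cF$. Consequently
\begin{equation}\label{eq:double}
\E X\le2\,\E_{\mathrm{free}}\big[X\,\ind{\cF}\big]\le2\,\E_{\mathrm{free}}X\qquad\text{for every random variable }X\ge0 .
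\end{equation}

\begin{theorem}[Privacy]\label{thm:privacy}
For every optimizer, Algorithm~\ref{alg:main} is $\rho$-zCDP under~\eqref{eq:parz} and $(\eps,\delta)$-DP under~\eqref{eq:para}. No sparsity assumption is needed.
\end{theorem}

\begin{proof}
Fix neighbors $D,D'$ and the optimizer's coins. We prove privacy of the transcript that consists of all the $U_t$ and all the vectors $Y$. The transcript before round $t$ determines $z_t$. Let $c_t$ be the cost $c(U_t)$ for the inputs $\nabla L(z_t;D)$ and $\nabla L(z_t;D')$.

Under~\eqref{eq:parz} we have $TU_t\le r$ for every $t$. Fix any scales in $\cF$. By Lemmas~\ref{lem:zcdp} and~\ref{lem:cost}, the transcript is zCDP with parameter $\sum_t\ind{TU_t\ge1}\rho_0/(TU_t)\le2\rho_0\ln r\le\rho$. The law of the scales does not depend on the data, so the first claim follows.

Under~\eqref{eq:para}, put $\lambda=\ln(2/\delta)>1$, $\alpha=2\lambda/\eps$ and $A=\alpha(\alpha+1)\le8\lambda^2/\eps^2$. Then $\ln r\ge1$ and
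\begin{equation}\label{eq:A}
9A\rho_0\ln r\le\tfrac92A\rho\le\lambda .
\end{equation}
By Lemma~\ref{lem:cost}, $c_t\le c_t'+c_t''$, where
\[
c_t'=\rho_0\frac{\ind{1\le TU_t\le r}}{TU_t},\qquad c_t''=c_t\,\ind{TU_t>r}\le\frac{\rho_0}r .
\]
Inequality~\eqref{eq:A} gives $Ac_t''\le1$. Let $\Gamma_t$ be the likelihood ratio of round $t$ between $D$ and $D'$, and let $\Gamma=\prod_t\Gamma_t$. In the free run on $D$, the variable $U_t$ is uniform given the past. Using Lemma~\ref{lem:zcdp}, the inequality $e^y\le1+2y$ on $[0,1]$, and Lemma~\ref{lem:cost}, we get
\[
\E_{\mathrm{free}}\big[\Gamma_t^\alpha e^{-Ac_t'}\mid\text{past}\big]\le\E_{\mathrm{free}}\big[e^{Ac_t''}\mid\text{past}\big]\le1+\frac{(4\ln5)A\rho_0}T\le e^{7A\rho_0/T}.
\]
Iterating over $t$ gives $\E_{\mathrm{free}}[\Gamma^\alpha e^{-A\sum_tc_t'}]\le e^{7A\rho_0}$. On $\cF$ we have $\sum_tc_t'\le2\rho_0\ln r$. So by~\eqref{eq:double} and~\eqref{eq:A},
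\[
\E\,\Gamma^\alpha\le2e^{A\rho_0(7+2\ln r)}\le2e^{\lambda}.
\]
The event $\cF$ has the same probability under both datasets, so $\Gamma$ is also the likelihood ratio of the conditioned transcripts. Markov's inequality gives $\Pr(\Gamma>e^\eps)\le2e^{\lambda-\alpha\eps}=\delta$, which implies $(\eps,\delta)$-DP.
\end{proof}

\subsection{Private convex ERM}\label{sec:convex}

The accuracy on a dataset $D$ is governed by
\[
\cE=\sup_{w\in W}\err\big(\nabla L(w;D)\big).
\]
Let $W$ be closed and convex, with diameter at most $R$. The optimizer starts at any fixed $w_1\in W$, queries $z_t=w_t$, and sets
\begin{equation}\label{eq:ogd}
w_{t+1}=\Pi_W\Big(w_t-\frac{R}{\sqrt{2S_t}}\,\hat g_t\Big),\qquad S_t=\sum_{u\le t}\norm{\hat g_u}^2,
\end{equation}
staying in place while $S_t=0$. Its output is $\wpriv=\frac1T\sum_{t\le T}w_t$.

\begin{theorem}[Utility]\label{thm:convex}
If the losses are convex, then on every dataset $\E L(\wpriv)-\min_WL\le36R\,\cE$.
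\end{theorem}

We need the standard regret bound for the step sizes in~\eqref{eq:ogd} (see, e.g.,~\cite{Ora19}). Appendix~\ref{app:regret} recalls its proof.

\begin{lemma}\label{lem:regret}
For any vectors $\hat g_1,\dots,\hat g_T$ and any $u\in W$, the iterates~\eqref{eq:ogd} satisfy $\sum_t\ip{\hat g_t}{w_t-u}\le R\sqrt{2S_T}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $w^*$ minimize $L$ over $W$, and let $g_t=\nabla L(w_t)$. In the free run, Lemma~\ref{lem:moments} applies in each round conditionally on the past. Together with convexity, Lemma~\ref{lem:regret} and Jensen's inequality, it gives
\begin{align*}
T\,\E_{\mathrm{free}}\big[L(\wpriv)-L(w^*)\big]&\le\E_{\mathrm{free}}\sum_t\ip{g_t}{w_t-w^*}
\le\E_{\mathrm{free}}\sum_t\ip{\hat g_t}{w_t-w^*}+5TR\,\cE\\
&\le R\sqrt{2\cdot81\,T^2\cE^2}+5TR\,\cE\le18\,TR\,\cE .
\end{align*}
The excess risk is non-negative, so~\eqref{eq:double} completes the proof.
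\end{proof}

\subsection{Few sparse groups lead to a fast rate}\label{sec:groups}

\begin{corollary}\label{cor:groups}
Suppose that $D$ satisfies~\eqref{eq:groups}, with groups of any sizes, and let $\beta=\sqrt s\,\theta/G$. Then $\cE\le\sqrt2\,G\min\{\sqrt m\,\beta,\sqrt\beta\}$. For convex losses, the expected excess risk is therefore
\[
O\Big(GR\,\min\big\{1,\ \sqrt m\,\beta,\ \sqrt\beta\big\}\Big).
\]
Under $\rho$-zCDP and $(\eps,\delta)$-DP, respectively,
\[
\beta=O\bigg(\frac{\sqrt{s\Lambda\ln(en)}}{n\sqrt\rho}\bigg)\qquad\text{and}\qquad
\beta=O\bigg(\frac{\sqrt{s\Lambda\ln(2/\delta)\ln\ln(2/\delta)}}{n\eps}\bigg).
\]
\end{corollary}

\begin{proof}
Let $x=\nabla L(w)$. Then $\norm x_0\le ms$. Applying Cauchy--Schwarz to each group sum gives $\norm x_1\le\frac1n\sum_a\sqrt s\,G|D_a|=G\sqrt s$. Since $\min\{x_i^2,\theta^2\}\le\theta|x_i|$,
\[
\sum_i\min\{x_i^2,\theta^2\}\le\min\{ms\theta^2,\ G\sqrt s\,\theta\}=G^2\min\{m\beta^2,\beta\}.
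\]
The right side is at least $\theta^2$ because $\theta\le G$. This bounds $\cE$. The rest follows from Theorem~\ref{thm:convex}, inequality~\eqref{eq:theta} and the trivial bound $GR$.
\end{proof}

\paragraph{Remark I:} The algorithm never sees the partition, so the corollary holds for the best partition of the data. The first rate uses only that the full gradient is $ms$-sparse. For instance, if $L(w)=\norm{w-v}_\infty$ for a secret $v$ in the unit ball, then the gradients are $1$-sparse and span $\RR^p$, the minimizer may be dense, and the excess risk is $\widetilde O(G/(n\eps))$.

\paragraph{Remark II:} Exact zeros are not required. Suppose that at every $w$, the $i$-th largest coordinate of $\nabla L(w)$ in absolute value is at most $Gi^{-\kappa}$, for a fixed $\kappa>\frac12$. Splitting the sum at $i=(G/\theta)^{1/\kappa}$ gives $\cE=O\big(G(\theta/G)^{1-1/(2\kappa)}\big)$. The rate is faster than $1/\sqrt n$ as soon as $\kappa>1$, even if the order of the coordinates changes with $w$.

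\paragraph{Remark III:} Each $\hat g_t$ has $O(1)$ non-zero entries in expectation, by Lemma~\ref{lem:moments} and~\eqref{eq:double}. However, each of the $T=\widetilde O(n^2\eps^2)$ rounds computes a full gradient. We have not tried to reduce this cost, and we make no empirical claims.

\section{Non-convex and non-smooth losses}\label{sec:nonconvex}

The losses of ReLU networks are neither convex nor smooth. In this section $W=\RR^p$, each $\ell(\cdot\,;d)$ is $G$-Lipschitz, and $L(w_1)-\inf L\le D_L$ for a given point $w_1$ and a given $D_L>0$. We measure progress by Goldstein stationarity at radius $\zeta>0$:
\[
\norm{\nabla L(w)}_{(\zeta)}=\operatorname{dist}\Big(0,\ \operatorname{conv}\{\nabla L(z):\norm{z-w}\le\zeta,\ L\text{ is differentiable at }z\}\Big).
\]

We run the optimizer of~\cite{CMO23} inside Algorithm~\ref{alg:main}, so privacy follows from Theorem~\ref{thm:privacy}. It has $Q\le T$ epochs of $M=\lfloor T/Q\rfloor$ rounds, and it ignores any remaining rounds.

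\paragraph{Steps:} Let $h=\zeta/(2M)$. The update is $w_{t+1}=w_t+v_t$. The steps $v_t$ are the iterates of rule~\eqref{eq:ogd} on the ball $\{v:\norm v\le h\}$, with diameter $2h$, restarted in each epoch.

\paragraph{Queries:} The query is $z_t=w_t+u_tv_t+\xi_t$. Here $u_t$ is uniform on $[0,1]$, and $\xi_t$ is uniform on the ball of radius $\min\{\zeta/2,D_L/G\}$, all independently.

\paragraph{Output:} The point $\wpriv$ is the first iterate of a uniformly random epoch.

\begin{theorem}\label{thm:nonconvex}
On every dataset as above,
\[
\E\norm{\nabla L(\wpriv)}_{(\zeta)}\le\frac{8D_L}{\zeta Q}+120\,\cE\sqrt Q .
\]
\end{theorem}

\begin{proof}
We work in the free run. The function $\tilde L(w)=\E_\xi L(w+\xi)$ is continuously differentiable, with gradient $\E_\xi\nabla L(w+\xi)$, and $\tilde L(w_1)-\inf\tilde L\le2D_L$. Let $g_t=\nabla L(z_t)$. Averaging over $u_t$ and $\xi_t$, and then applying Lemma~\ref{lem:moments},
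\[
\E\big[\tilde L(w_{t+1})-\tilde L(w_t)\big]=\E\ip{g_t}{v_t}\le\E\ip{\hat g_t}{v_t}+5h\cE .
\]
In the next three displays, sums run over one epoch. Lemma~\ref{lem:regret} with the best point of the ball gives
\[
\E\sum_t\ip{\hat g_t}{v_t}\le-h\,\E\Big\lVert\sum_t\hat g_t\Big\rVert+18\sqrt2\,h\cE\sqrt{MT}.
\]
The difference $\hat g_t-g_t$ is the sum of a bias of norm at most $5\cE$ and a martingale difference with second moment at most $81T\cE^2$. Hence
\[
\E\Big\lVert\sum_t(\hat g_t-g_t)\Big\rVert\le5M\cE+9\cE\sqrt{MT}.
\]
Combining these bounds, the expected increase of $\tilde L$ over the epoch is at most
\[
hM\bigg(-\E\Big\lVert\frac1M\sum_tg_t\Big\rVert+10\,\cE+35\,\cE\sqrt{T/M}\bigg).
\]
Every $z_t$ in the epoch is within $hM+\zeta/2=\zeta$ of the epoch's first iterate. By Rademacher's theorem, all $n$ losses are almost surely differentiable at $z_t$. So the norm in the last display bounds the Goldstein stationarity of that iterate.

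Now sum over the epochs, and use $hM=\zeta/2$ and $T/M\le2Q$. This gives $\E_{\mathrm{free}}\norm{\nabla L(\wpriv)}_{(\zeta)}\le4D_L/(\zeta Q)+60\,\cE\sqrt Q$, and~\eqref{eq:double} completes the proof.
\end{proof}

Given a public bound $\bar\cE\ge\cE$, take $Q=\lceil(D_L/(\zeta\bar\cE))^{2/3}\rceil$. We obtain
\[
\E\norm{\nabla L(\wpriv)}_{(\zeta)}=O\Big(\bar\cE+\big(D_L\bar\cE^2/\zeta\big)^{1/3}\Big).
\]
If this $Q$ exceeds $T$, then $\bar\cE\sqrt Q\ge\theta\sqrt T=G$, and every point satisfies the bound.

If $\nabla L$ is $K$-Lipschitz, then $\norm{\nabla L(w)}\le\norm{\nabla L(w)}_{(\zeta)}+K\zeta$, and we choose $\zeta=(D_L\bar\cE^2/K^3)^{1/4}$. Under~\eqref{eq:groups}, Corollary~\ref{cor:groups} then yields
\[
\E\norm{\nabla L(\wpriv)}=\widetilde O\bigg(\frac{(KD_LG^2\,ms)^{1/4}}{\sqrt{n\eps}}+\frac{G\sqrt{ms}}{n\eps}\bigg).
\]
We do not claim that the exponents in this section are optimal.

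\section{Lower bounds}\label{sec:lower}

In this section $G=1$ and $W$ is the unit ball. Other values follow by scaling.

\subsection{The convex rate is nearly optimal}

\begin{theorem}\label{thm:lower}
Let $\ell(w;d)=-\ip wd$ for $\norm d\le1$, let $m$ divide $n$, and let $\eps,\rho\le1/24$. In each of the following two cases, every algorithm has expected excess risk $\Omega(\min\{1,\sqrt m\,\beta,\sqrt\beta\})$ on some dataset that satisfies~\eqref{eq:groups}, even if the partition is public.
\begin{enumerate}
\item The algorithm is $\rho$-zCDP, $p\ge2000\,ms$, and $\beta=\sqrt{s\ln(p/(ms))}/(n\sqrt\rho)$.
\item The algorithm is $(\eps,\delta)$-DP with $\delta\le1/(48n)$, $p\ge ms$, and $\beta=\sqrt s/(n\eps)$.
\end{enumerate}
\end{theorem}

Both cases match Corollary~\ref{cor:groups} up to logarithms. In the first case the gap is $O(\sqrt{\ln(en)})$ once $p\ge(ms)^2+\ln n$. The two regimes meet at $m\approx n\eps/\sqrt s$. Below this point, having fewer groups always helps. Above it, the rate is that of individual sparsity.

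\begin{proof}
Let $k=\lfloor p/(ms)\rfloor$. Put $b_0=\lfloor\frac14\sqrt{s\ln k/\rho}\rfloor$ in the first case and $b_0=\lfloor\sqrt s/(24\eps)\rfloor$ in the second. In both, $b_0\ge1$ and $b_0=\Theta(n\beta)$. Let
\[
b=\min\{b_0,\lceil n/2\rceil\},\qquad q=\min\big\{m,\ \max\{1,\lfloor n/(2b)\rfloor\}\big\}.
\]
Form $q$ blocks. Each receives $\lfloor m/q\rfloor$ groups and its own $sk$ coordinates. A block has at least $b$ examples: it has $n$ if $q=1$, and at least $n/(2q)\ge b$ otherwise.

In each block, $b$ examples will be random unit vectors with a common support of size $s$ among the block's coordinates. All other examples are zero. Then~\eqref{eq:groups} holds. With $y=\frac1b\sum_jd_j$, the excess risk of an output $w$ is $\frac bn(\norm y-\ip wy)$. We will show that
\begin{equation}\label{eq:gap}
\E\big[\norm y-\ip wy\big]\ge\sqrt q/4 .
\end{equation}
This suffices, because $q\ge\min\{m,n/(4b)\}$ implies $b\sqrt q/n=\Omega(\min\{1,\sqrt m\,\beta,\sqrt\beta\})$.

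\emph{Case 1.} Divide the coordinates of each block into $s$ buckets of size $k$, and mark one uniformly random coordinate in each bucket. The $b$ examples of the block all equal $1/\sqrt s$ on its marked coordinates and zero elsewhere. Thus $\norm y=\sqrt q$.

Call a coordinate $i$ in a bucket $B$ \emph{heavy} if $|w_i|>\norm{w_B}/4$. A bucket has fewer than $16$ heavy coordinates. Let $X_a$ count the marked heavy coordinates of block $a$, and condition on the other blocks. If the examples of block $a$ were replaced by zeros, then $w$ would be independent of its marks, and we would have
\[
\E\,k^{X_a/2}\le(1+16/\sqrt k)^s\le e^{16s/\sqrt k}.
\]
Lemma~\ref{lem:zcdp} and the Donsker--Varadhan inequality therefore give, for the actual dataset,
\[
\tfrac12\ln k\cdot\E X_a\le b^2\rho+\frac{16s}{\sqrt k}\le\frac{s\ln k}8,
\]
where we used $b\le b_0$ and $k\ge2000$. So $\E X_a\le s/4$.

By Cauchy--Schwarz, the marked coordinates that are not heavy contribute at most $\sum_B\norm{w_B}/(4\sqrt s)\le\sqrt q/4$ to $\ip wy$. The heavy ones contribute at most $(\sum_aX_a/s)^{1/2}$, whose mean is at most $\sqrt q/2$. This proves~\eqref{eq:gap}.

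\emph{Case 2.} We use the fingerprinting argument of~\cite{DSSUV15}. Fix $s$ coordinates in each block, and draw $\mu$ uniformly from $[-1,1]^{qs}$ on these coordinates. Write $\mu_a$ and $w_a$ for the restrictions to those of block $a$. The $b$ examples of block $a$ are $x_j/\sqrt s$, where the $x_j\in\{\pm1\}^s$ have independent entries and mean $\mu_a$. By Jensen's inequality,
\[
\E\norm y\ge\frac{\E\norm\mu}{\sqrt s}\ge\frac{\E\norm\mu_1}{s\sqrt q}=\frac{\sqrt q}2 .
\]
For a coordinate $i$, differentiating the likelihood gives
\[
\E\Big[w_i\sum_j(x_{ji}-\mu_i)\Bigm|\mu\Big]=(1-\mu_i^2)\,\frac{\partial}{\partial\mu_i}\E[w_i\mid\mu],
\]
where $j$ runs over the $b$ examples of its block. Integrating by parts in $\mu_i$ and summing over $i$,
\[
S:=\sum_a\sum_{j}\E\ip{w_a}{x_j-\mu_a}=2\,\E\ip w\mu,\qquad\text{so}\qquad\sqrt s\,\E\ip wy=\Big(\frac12+\frac1b\Big)S .
\]
Let $V=\ip{w_a}{x_j-\mu_a}$, and let $V'=\ip{w'_a}{x_j-\mu_a}$, where $w'$ is the output when $x_j$ is replaced by a fresh copy. Both are bounded by $2\sqrt s$ in absolute value. Given $\mu$, the vectors $w'$ and $x_j$ are independent, so $\E V'=0$ and $\E|V'|\le\E\norm{w_a}$. Integrating the DP inequality over the upper and lower tails gives
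\[
\E V\le\E V'+(e^\eps-1)\E|V'|+4\delta\sqrt s\le2\eps\,\E\norm{w_a}+4\delta\sqrt s .
\]
As $\sum_a\norm{w_a}\le\sqrt q$ and $bq\le n$, we get $S\le2b\eps\sqrt q+4n\delta\sqrt s$. Hence $\E\ip wy\le3b\eps\sqrt{q/s}+6n\delta\le\sqrt q/4$, which proves~\eqref{eq:gap}.
\end{proof}

The sum in the definition of $\err$ is also necessary, up to logarithms, for every profile of coordinate sizes.

\begin{proposition}
Let $\norm x\le1$, $\rho\le1/24$ and $\theta_0=1/(8n\sqrt\rho)$. For the linear loss above, every $\rho$-zCDP algorithm has expected excess risk at least $\frac12(\sum_i\min\{x_i^2,\theta_0^2\})^{1/2}$ on some dataset with $|\nabla_iL|\le|x_i|$ for all $i$.
\end{proposition}

\begin{proof}
Assume $x\neq0$, and let $y_i=\pm\min\{|x_i|,\theta_0\}$ with independent uniform signs. The dataset has $b=\lceil n\norm y\rceil$ copies of $ny/b$, and zeros otherwise. Then $\nabla L=-y$, and the excess risk is $\norm y-\ip wy$. For fixed $w\in W$ and $\lambda>0$ we have $\E e^{\lambda\ip wy}\le e^{\lambda^2\norm y_\infty^2/2}$. Compare with the all-zero dataset by Lemma~\ref{lem:zcdp} and the Donsker--Varadhan inequality, and optimize over $\lambda$. This gives
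\[
\E\ip wy\le\sqrt{2\rho}\,b\,\norm y_\infty\le\sqrt{2\rho}\,(n\theta_0+1)\norm y\le\norm y/2 .\qedhere
\]
\end{proof}

\subsection{An even budget forces bias or variance}

The next statement applies to any private estimate of the gradient, whichever selection rule it uses. Let $D^{(0)}$ be the all-zero dataset. For $i\in[p]$, let $D^{(i)}$ consist of $b=\lfloor1/\eps_0\rfloor$ copies of the basis vector $e_i$ and $n-b$ zeros. With the linear loss, these datasets satisfy~\eqref{eq:groups} with $s=1$ for every partition.

\begin{proposition}\label{prop:even}
Let $\hat g$ be an $(\eps_0,\delta_0)$-DP estimate of $\nabla L$, where $1/n\le\eps_0\le1$. Suppose that on each of $D^{(0)},\dots,D^{(p)}$ its bias has norm at most $1/(4n\eps_0)$ and $\E\norm{\hat g}^2\le V$. Then
\[
V\ge\frac{\min\{p,\ \eps_0/\delta_0\}}{400\,n^2\eps_0^2}.
\]
\end{proposition}

\begin{proof}
Let $P_i$ be the law of $\hat g$ on $D^{(i)}$. Choose $i\ge1$ with $\E_{P_0}\hat g_i^2\le V/p$. By group privacy, the measure $\nu=(P_i-eP_0)_+$ has mass at most $eb\delta_0\le e\delta_0/\eps_0$. Also $\nu\le P_i\le eP_0+\nu$. Since $b/n\ge1/(2n\eps_0)$, the bias assumption and Cauchy--Schwarz give
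\[
\frac1{4n\eps_0}\le\E_{P_i}|\hat g_i|\le e\sqrt{V/p}+\sqrt{eV\delta_0/\eps_0}\le5\sqrt{\frac V{\min\{p,\eps_0/\delta_0\}}}.\qedhere
\]
\end{proof}

Strong composition of $T$ equal steps, as in~\cite{ZMH21}, uses $\eps_0\le\eps/\sqrt T$ and a very small $\delta_0$. Such a step has bias $\Omega(\sqrt T/(n\eps))$ on some sparse input, unless its second moment is larger by the factor $\min\{p,\eps_0/\delta_0\}$. Algorithm~\ref{alg:main} escapes this because a few of its rounds, at times the optimizer cannot predict, are far more accurate than the rest.

\subsection{The floor remains under pure DP}

\begin{proposition}
Let $\ell(w;d)=\norm{w-d}_\infty$ and $p\ge2n\eps+3$. Every $(\eps,0)$-DP algorithm has expected excess risk at least $1/(2\sqrt{2n\eps+3})$ on some dataset that satisfies~\eqref{eq:groups} with $m=s=1$.
\end{proposition}

\begin{proof}
We use a packing argument~\cite{HT10}. Let $k=\lceil2n\eps\rceil+2$. For each $v\in\{\pm1/\sqrt k\}^k\times\{0\}^{p-k}$, consider the dataset with $n$ copies of $v$. Its minimum risk is zero. Taking signed basis vectors as subgradients, it satisfies~\eqref{eq:groups} with $m=s=1$.

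The $2^k$ sets $\{w:\norm{w-v}_\infty<1/\sqrt k\}$ are disjoint. Suppose that each had probability at least $\frac12$ on its own dataset. By group privacy, their total probability on any one dataset would be at least $2^{k-1}e^{-n\eps}>1$. So on some dataset the excess risk is at least $1/\sqrt k$ with probability more than $\frac12$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Rounds with $\hat g_t=0$ contribute nothing and leave the iterate unchanged, so we may delete them. Let $\eta_t=R/\sqrt{2S_t}$. Projection onto $W$ does not increase the distance to $u$, and hence
\[
\ip{\hat g_t}{w_t-u}\le\frac{\norm{w_t-u}^2-\norm{w_{t+1}-u}^2}{2\eta_t}+\frac{\eta_t}2\norm{\hat g_t}^2 .
\]
The sequence $1/\eta_t$ is non-decreasing and $\norm{w_t-u}\le R$. Summation by parts therefore bounds the sum of the first terms by $R^2/(2\eta_T)=R\sqrt{S_T/2}$. Since $\norm{\hat g_t}^2/\sqrt{S_t}\le2(\sqrt{S_t}-\sqrt{S_{t-1}})$, the second terms also sum to at most $R\sqrt{S_T/2}$. Adding the two bounds gives $R\sqrt{2S_T}$. \qed

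\end{document}
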